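# Asymptotic normality of the robust k-nearest neighbour estimator: an exact condition, and a universal variance for Gaussian covariates in $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the robust $k$-nearest neighbour ($k$-NN) regression estimator at a fixed point of a semi-metric space. The data are independent and identically distributed, the score is monotone and locally regular, and the small ball function is continuous and strictly increasing near zero. The kernel behaves like $(1-s)^a$ at the edge of its support. We give a necessary and sufficient condition for the centred estimator to have rate $\sqrt k$ for all sequences with $k\to\infty$, $k/n\to0$, and show that this condition already implies asymptotic normality. It holds for log-concave covariates. For every infinite-dimensional Gaussian covariate in $L^p$, $1<p<\infty$, and every point of its support, the kernel constant in the limiting variance is $\Gamma(2a+1)/\Gamma(a+1)^2$. The last statement fails for the supremum norm.

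*AMS Subject Classification:* 62G08, 62G20, 62G35, 60G15.

*Keywords and phrases:* Asymptotic distribution; functional data; $k$-nearest neighbour; robust estimation; small ball probability; log-concavity.

## 1. Introduction

This paper determines the limit law of the robust $k$-NN regression estimator when the covariate is infinite-dimensional and the kernel vanishes at the edge of its support. This is the usual situation in practice, where curves are smoothed with the quadratic kernel.

For nonparametric statistics with functional covariates we refer to Ferraty & Vieu [10]. With a deterministic bandwidth, asymptotic normality was obtained by Masry [17] and Ferraty et al. [9] for the regression mean, and by Attouch et al. [2] for robust regression. For the $k$-NN method, Mack [15] proved asymptotic normality in $\mathbb R^d$, and Portier [18] extended it to empirical processes. Burba et al. [6] and Kara et al. [13] gave rates for functional data.

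Our starting point is the central limit theorem of Attouch & Benchikh [1] for the robust functional $k$-NN estimator. They assume that the small ball probability factorizes as $\phi(r)g(x)$ and that $\phi(sr)/\phi(r)\to\beta(s)$. Their variance contains a ratio $\alpha_2/\alpha_1^2$ of integrals of $\beta$. For an infinite-dimensional Gaussian covariate, $\beta$ vanishes on $[0,1)$. If the kernel satisfies $K(1)=0$, the ratio is then $0/0$.

The same obstacle appears elsewhere. Azaïs & Fort [3] showed that a small ball assumption commonly used with such kernels is finite-dimensional in nature. The most general result we know is that of Schafgans & Zinde-Walsh [19, Theorem 1], for the Nadaraya–Watson estimator with mixing data. It requires either a kernel bounded away from zero on its support or a doubling small ball function. They also observe that the variance constant need not converge when small ball probabilities decay very fast.

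For independent data, we remove this alternative. Under the hypotheses of Section 3 we prove the following.

- Boundedness of one explicit function $V$ is necessary and sufficient for the rate $\sqrt k$ along all sequences $k$, and it implies asymptotic normality (Theorem 1). This covers the setting of [1], with a corrected variance.
- The function $V$ is bounded for log-concave covariates, in any seminorm (Theorem 2).
- For infinite-dimensional Gaussian covariates in $L^p$, $1<p<\infty$, the kernel constant in the limiting variance depends only on the order at which $K$ vanishes (Theorem 3). Nothing else is assumed about the covariance, and $x$ is any point of the support.

The last result rests on showing that the $L^p$ distance from such a covariate to $x$ is in the Gumbel domain of attraction for minima. The closest results we know are those of Davis & Resnick [7] and Mas [16], which concern weighted sums of independent variables and hence Hilbert norms. A general $L^p$ norm has no such representation, and our argument is geometric. We also borrow the self-improvement of reverse Hölder inequalities from Gehring [11] and a comparison with the exponential law from reliability theory [4]. A moment ratio like $V$ underlies the extreme value index estimator of Dekkers et al. [8].

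Section 2 describes the model. Section 3 contains the hypotheses and results, and Section 4 their applications. The main proofs are in the appendix.

## 2. Models and estimators

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$ with values in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. Fix $x\in\mathcal F$ and a regular conditional law of $Y$ given $X$. For a Borel score $\psi$, put
$$\Psi(u,t)=\mathbb E[\psi(Y,t)\mid X=u],\qquad \lambda(u,t)=\mathbb E[\psi^2(Y,t)\mid X=u].$$
The parameter $\theta_x$ solves $\Psi(x,\theta_x)=0$.

Write $D=d(x,X)$, $D_i=d(x,X_i)$ and $\phi(r)=\mathbb P(D\le r)$. Let $H=H_{n,k}$ be the $k$-th smallest of the $D_i$, and let $K_i=K(D_i/H)$. The estimator is
$$\widehat\theta_x=\inf\Big\{t:\ \sum_{i=1}^nK_i\,\psi(Y_i,t)\ge0\Big\}.\tag{1}$$
For a continuous, strictly increasing score, this is the root studied in [1]. A sequence of integers $k=k_n$ is called *admissible* if $k\to\infty$ and $k/n\to0$.

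The bias $B(h)$ at bandwidth $h$ is the solution near zero of
$$\mathbb E\big[K(D/h)\,\Psi(X,\theta_x+B(h))\big]=0.$$
It exists and is unique for small $h$ (see the appendix), and we set it to $0$ for other $h$. The variance factor and its empirical version are
$$V(h)=\frac{\phi(h)W_2(h)}{W_1(h)^2},\qquad W_j(h)=\mathbb E K^j(D/h),\qquad \widehat V=\frac{k\sum_iK_i^2}{(\sum_iK_i)^2}.\tag{2}$$

## 3. Hypotheses and results

We use the following hypotheses.

**(H1)** The function $\phi$ is continuous, $\phi(0)=0$, and $\phi$ is strictly increasing on some interval $[0,r_0]$.

**(H2)** The score $\psi(y,t)$ is nondecreasing in $t$. For some neighbourhood $U$ of $(x,\theta_x)$,
$$\tau(A):=\sup_{(u,t)\in U}\mathbb E\big[\psi^2(Y,t)\mathbf 1_{\{|\psi(Y,t)|>A\}}\mid X=u\big]\to0\quad\text{as }A\to\infty .$$

**(H3)** The derivative $\gamma(u,t)=\partial_t\Psi(u,t)$ exists on $U$. The functions $\Psi,\lambda,\gamma$ are continuous at $(x,\theta_x)$. The values $\lambda=\lambda(x,\theta_x)$ and $\gamma=\gamma(x,\theta_x)$ are positive.

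**(H4)** The kernel $K:[0,\infty)\to[0,\infty)$ is nonincreasing and vanishes on $(1,\infty)$. For some $a\ge0$ and $c_K>0$, $K(s)\sim c_K(1-s)^a$ as $s\uparrow1$.

We write
$$\sigma^2=\frac{\lambda}{\gamma^2},\qquad v_a=\frac{\Gamma(2a+1)}{\Gamma(a+1)^2}.$$

**Comments on the hypotheses**

1. Hypothesis (H1) involves no factorization of the small ball probability and no limit $\beta$.
2. Hypotheses (H2) and (H3) follow from those of [1], after changing the sign of $\psi$ if necessary. They also allow unbounded or discontinuous scores, such as $t-y$ and $\mathbf 1_{\{y\le t\}}-1/2$.
3. Hypothesis (H4) includes the kernels of [1], for which $a\in\{0,1\}$, and all kernels $(1-s^m)^a$ with $m\ge1$.
4. Suppose that $X$ has a log-concave law on a separable Banach space and that $d$ comes from a continuous seminorm. Gaussian laws are log-concave (Borell [5]). Convexity of balls shows that $\log\phi$ is concave. Hypothesis (H1) then reduces to $\phi(0)=0<\phi(r)$ for all $r>0$.

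The condition that replaces the small ball assumptions of [1] is
$$\limsup_{h\to0}V(h)<\infty.\tag{V}$$

**Theorem 1.** *Assume (H1)–(H4).*

*(a) If (V) holds, then for every admissible $k$,*
$$\Big(\frac{k}{\sigma^2V(H)}\Big)^{1/2}\big(\widehat\theta_x-\theta_x-B(H)\big)\xrightarrow{\mathcal D}\mathcal N(0,1),\tag{3}$$
*and $\widehat V/V(H)\to1$ in probability.*

*(b) If (V) fails, there is an admissible $k$ such that $\sqrt k\,(\widehat\theta_x-c_n(H))$ is not bounded in probability, whatever the measurable centring functions $c_n$.*

*(c) Let $0<v<\infty$. The convergence $\sqrt k\,(\widehat\theta_x-\theta_x-B(H))\xrightarrow{\mathcal D}\mathcal N(0,v\sigma^2)$ holds for every admissible $k$ if and only if $V(h)\to v$ as $h\to0$.*

Condition (V) is immediate if $a=0$ or if $\phi(h/2)\ge c\,\phi(h)$. These are the two cases of [19].

We have $W_j(h)=\int\phi(sh)\,(-dK^j)(s)$. In the setting of [1], with $\alpha_1>0$, dominated convergence therefore gives
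$$V(h)\to\frac{\alpha_2}{\alpha_1^2},\qquad \alpha_j=K^j(1)-\int_0^1(K^j)'(s)\beta(s)\,ds .$$
So (c) yields the limit law in that setting, centred at the exact bias and without the condition $\log n/k\to0$. The variance printed in [1] has an additional factor $1/g(x)$. That factor must be removed, since replacing $(\phi,g)$ by $(c\phi,g/c)$ changes it but does not change the estimator.

The next two theorems concern kernels that vanish at the edge.

**Theorem 2.** *Assume (H1) and (H4) with $a>0$, and let $\log\phi$ be concave on $(0,r_0)$. Then (V) holds. Moreover:*

*(a) if $K^{1/a}$ is concave on $[0,1]$, then $1\le V(h)\le v_a$ for all $0<h<r_0$;*

*(b) if $\phi(r)=O(r^M)$ as $r\to0$ for every $M$, then $v_a$ is a limit point of $V$ at $0$.*

**Theorem 3.** *Assume (H2)–(H4) with $a>0$. Suppose that $d(x,X)=\|Z\|_p$, where $Z$ is a Gaussian element of a separable space $L^p$, $1<p<\infty$, whose support is infinite-dimensional and contains $0$. Then $V(h)\to v_a$, and for every admissible $k$,*
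$$\sqrt k\,\big(\widehat\theta_x-\theta_x-B(H)\big)\xrightarrow{\mathcal D}\mathcal N\Big(0,\ \frac{\Gamma(2a+1)}{\Gamma(a+1)^2}\,\frac{\lambda}{\gamma^2}\Big).\tag{4}$$
*If in addition $K$ is absolutely continuous with $|K'(s)|\le C(1-s)^{a-1}$ on $[0,1)$, then $B(H)$ may be replaced by the deterministic term $B_n(x)=B(\phi^{-1}(k/n))$.*

The element $Z$ need not be centred. Typical choices are $Z=X-x$, or $Z=X^{(m)}-x^{(m)}$ for a semi-metric based on derivatives. The point $x$ is not restricted to Cameron–Martin shifts of the mean, which form a set of probability zero.

The integral formula for $W_j$ shows that (V) is preserved when $\phi$ is multiplied by a function bounded away from $0$ and $\infty$. The limit of $V$ is preserved when that function has a positive limit at $0$. Hence, under (H1), the limit (4) also holds for laws whose density with respect to such a Gaussian law is $d$-continuous and positive at $x$.

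**Corollary 1.** *Suppose that $|\Psi(u,\theta_x)|\le C\,d(u,x)^b$ near $x$ for some $b>0$, and that $k\,(\phi^{-1}(2k/n))^{2b}\to0$. Then $B(H)$ may be omitted in Theorem 1(a) and in Theorem 3.*

**Corollary 2.** *Assume (H1)–(H4) and (V). Replace $H$ in (1) by a deterministic $h_n\to0$ with $n\phi(h_n)\to\infty$. Then (3) holds with $(n\phi(h_n),h_n)$ in place of $(k,H)$.*

Finally, logarithmic small ball asymptotics cannot replace log-concavity in Theorem 2, and Theorem 3 does not extend to all norms.

**Proposition 1.** *Assume (H4) with $a>0$.*

*(a) There is a model satisfying (H1)–(H3), with $\log\phi(r)\sim-1/r$, and an admissible $k$ with $\log n/k\to0$, for which $\widehat\theta_x$ is not consistent.*

*(b) There is a centred Gaussian element of $c_0$, with the supremum norm, such that at $x=0$ both $1$ and $v_a>1$ are limit points of $V$.*

## 4. Applications

### 4.1. Conditional confidence interval

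Assume (H1)–(H4), (V) and the conditions of Corollary 1. Suppose, as in [1], that $\psi$ and $\partial_t\psi$ are bounded and that $\partial_t\psi(y,\cdot)$ is continuous at $\theta_x$ uniformly in $y$. Put
$$\widehat\lambda=\frac{\sum_iK_i\psi^2(Y_i,\widehat\theta_x)}{\sum_iK_i},\qquad \widehat\gamma=\frac{\sum_iK_i\,\partial_t\psi(Y_i,\widehat\theta_x)}{\sum_iK_i}.$$
Replacing $\widehat\theta_x$ by $\theta_x$ changes these averages by $o_P(1)$. Given the covariates, the resulting averages have means $\lambda+o_P(1)$ and $\gamma+o_P(1)$, and variances $O(\widehat V/k)$. Both estimators are therefore consistent.

With $z_{1-\alpha/2}$ the standard normal quantile, the interval
$$\widehat\theta_x\pm z_{1-\alpha/2}\,\frac{\big(\widehat\lambda\sum_iK_i^2\big)^{1/2}}{\widehat\gamma\sum_iK_i}$$
has asymptotic coverage $1-\alpha$. By Theorem 2, this applies to log-concave covariates satisfying (H1), even when $V$ has no limit.

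### 4.2. Gaussian curves and the usual kernels

Let $X$ be a Gaussian curve whose covariance operator has infinitely many nonzero eigenvalues. Let $d$ be the $L^2$ distance and let $x$ be in the support of $X$. Under (H2) and (H3), the limiting variances are given in Table 1. For the uniform kernel, $V\equiv1$.

| Kernel | $a$ | Limiting variance |
|---|---|---|
| uniform | 0 | $\sigma^2$ |
| triangular, quadratic | 1 | $2\sigma^2$ |
| biweight | 2 | $6\sigma^2$ |
| triweight, tricube | 3 | $20\sigma^2$ |

Table 1. Limiting variance of $\sqrt k\,(\widehat\theta_x-\theta_x-B(H))$

The quadratic kernel with an $L^2$ semi-metric is the choice made in the data analysis of [1]. At the same $k$, its intervals are asymptotically $\sqrt2$ times as long as those of the uniform kernel. For comparison, $\phi(r)=r^m$ gives $V=2(m+2)/(m+4)$ for the quadratic kernel, which increases to $2$ with the dimension $m$.

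## 5. Conclusion and perspectives

Under (H1)–(H4), the function $V$ decides both the rate of the robust $k$-NN estimator and the existence of a limiting variance. Kernels that vanish at the edge can destroy consistency in general. They keep the rate $\sqrt k$ for log-concave covariates, and for Gaussian covariates in $L^p$, $1<p<\infty$, they cost exactly the factor $v_a$ in variance.

We do not know whether Theorem 3 holds for $p=1$, or for all infinite-dimensional log-concave laws on a Hilbert space. Dependent data are not treated here.

## 6. Appendix

Write $\theta=\theta_x$. Let $\mathbb P_h$ and $\mathbb E_h$ refer to the law of $(X,Y)$ given $D\le h$. The normalized weight
$$w=\frac{K(D/h)\,\phi(h)}{W_1(h)}$$
satisfies $\mathbb E_hw=1$ and $\mathbb E_hw^2=V(h)\ge1$. By (H4) there are $c_1,c_2>0$ with
$$c_1(1-s)^a\le K(s)\le c_2(1-s)^a,\qquad 0\le s<1.\tag{5}$$

Let $m_h(t)=\mathbb E_h[w\Psi(X,t)]$. By (H3) and the mean value theorem, for small $h$ the difference quotients of $m_h$ lie in $[\gamma/2,2\gamma]$ on a fixed interval around $\theta$. They tend to $\gamma$ when $h\to0$ and both arguments tend to $\theta$. Also $m_h(\theta)\to0$. Hence $m_h$ has a unique zero $b(h)=\theta+B(h)$ in that interval, and
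$$|B(h)|\le\frac2\gamma\sup_{d(u,x)\le h}|\Psi(u,\theta)|\to0.\tag{6}$$

### 6.1. Proof of Theorem 1 and its corollaries

The first lemma uses the monotonicity argument of Huber [12].

**Lemma 1.** *Let $h=h_n\to0$ and $N=N_n\to\infty$, and write $V=V(h)$. Suppose that*
$$\mathbb E_h[w^2;\ w^2>\varepsilon NV]=o(V)\quad\text{for every }\varepsilon>0.\tag{7}$$
*Let $S(t)=\sum_{i\le N}w_i\psi(Y_i,t)$, where the pairs $(X_i,Y_i)$ are independent with law $\mathbb P_h$. One further term may be added, with weight in $[0,1]$, covariate within distance $h$ of $x$, and response drawn from the corresponding conditional law. Then $T=\inf\{t:S(t)\ge0\}$ satisfies*
$$\Big(\frac N{\sigma^2V}\Big)^{1/2}(T-b(h))\xrightarrow{\mathcal D}\mathcal N(0,1).$$

*Proof.* By (7) and $\mathbb E_hw=1$, we have $V\le\sqrt{\varepsilon NV}+o(V)$. So $V/N\to0$.

Fix $z\in\mathbb R$ and put $t_n=b(h)+z\sigma\sqrt{V/N}$, which tends to $\theta$. Then
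$$\mathbb E_h[w\psi(Y,t_n)]=(z+o(1))\sqrt{\lambda V/N},\qquad \mathbb E_h[w^2\psi^2(Y,t_n)]=(\lambda+o(1))V.$$
For all $A,\varepsilon>0$ and large $n$,
$$\mathbb E_h\big[w^2\psi^2(Y,t_n);\ w^2\psi^2(Y,t_n)>\varepsilon NV\big]\le V\tau(A)+A^2\,\mathbb E_h[w^2;\ w^2>\varepsilon NV/A^2].$$
Letting $n\to\infty$ and then $A\to\infty$ verifies Lindeberg's condition. The additional term is $O_P(1)$ by (H2). Thus $S(t_n)/\sqrt{\lambda NV}\xrightarrow{\mathcal D}\mathcal N(z,1)$, and $\mathbb P(S(t_n)\ge0)$ tends to the standard normal distribution function at $z$.

Since $S$ is nondecreasing,
$$\{T<t_n\}\subset\{S(t_n)\ge0\}\subset\{T\le t_n\}.$$
As $z$ is arbitrary, the lemma follows. ∎

The next lemma shows that no separate Lindeberg condition is needed. It uses the bound on $V$ at all smaller radii.

**Lemma 2.** *Under (V), there is $h_*>0$ such that the laws of $w^2$ under $\mathbb P_h$, $0<h\le h_*$, are uniformly integrable.*

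*Proof.* If $a=0$, then $w$ is bounded by (5). Let $a>0$, and define
$$J(h)=\mathbb E(h-D)_+^{2a},\qquad \mu(h)=\big(J(h)/\phi(h)\big)^{1/(2a)},\qquad R=\frac{h-D}{\mu(h)}.$$
Then $\mathbb E_hR^{2a}=1$. By (V) and (5), there are $c\in(0,1/2]$ and $h_*>0$ such that $\mathbb E_hR^a\ge2c$ for all $h\le h_*$.

Put $\varepsilon=c^{1/a}$. The Cauchy–Schwarz inequality gives $2c\le c+\mathbb P_h(R>\varepsilon)^{1/2}$, so $\mathbb P_h(R>\varepsilon)\ge c^2$. Therefore $h'=h-\varepsilon\mu(h)$ is positive and $\phi(h')\ge c^2\phi(h)$. Since $J(h')\le J(h)$,
$$\mu(h')\le\mu(h)/\varepsilon.\tag{8}$$

Define $L$ by $L^{2a}=2/c^2$. Markov's inequality gives $\mathbb P_h(\varepsilon<R\le L)\ge c^2/2$. Let
$$c_3=\min_{\varepsilon\le y\le L}\{y^{2a}-(y-\varepsilon)^{2a}\}>0.$$
Then
$$\frac{J(h')}{J(h)}=\mathbb E_h(R-\varepsilon)_+^{2a}\le\varrho:=1-c_3c^2/2<1.\tag{9}$$

Apply the map $h\mapsto h'$ a total of $j$ times. By (8), the resulting radius is at least $h-A_j\mu(h)$, where $A_j=\sum_{i=0}^{j-1}\varepsilon^{1-i}$. By (9), $\mathbb E_h(R-A_j)_+^{2a}\le\varrho^j$. Hence
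$$\mathbb E_h[R^{2a};\ R>2A_j]\le4^a\varrho^j\qquad(h\le h_*).$$
So $R^{2a}$ is uniformly integrable. Finally, $w\le c_2R^a/(2cc_1)$ by (5). ∎

*Proof of Theorem 1.* Since $\phi$ is continuous, there are almost surely no ties. Given $H=h$, the $k-1$ pairs with $D_i<h$, taken in the order of their indices, are independent with law $\mathbb P_h$. This is the usual conditioning property of nearest neighbours (see [14]). The $k$-th neighbour has normalized weight at most $1$, because $K$ is nonincreasing. Conditionally on $H$, we are thus in the setting of Lemma 1 with $N=k-1$.

(a) We have $H\to0$ in probability. Choose $\delta_n\to0$ with $\mathbb P(H\le\delta_n)\to1$. By Lemma 2, condition (7) holds along every sequence $h_n\le\delta_n$. So the conditional distribution functions in Lemma 1 converge uniformly over $h\le\delta_n$. Integrating over $H$ gives (3).

Along the same sequences, the weak law for uniformly integrable arrays gives $k^{-1}\sum w_i\to1$ and $k^{-1}\sum w_i^2-V(h_n)\to0$ in probability. Hence $\widehat V/V(H)\to1$.

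(b) Let $v'\in[1,\infty]$ be any limit point of $V$, and take $h_j\to0$ with $V(h_j)\to v'$. The functions $W_1,W_2,V$ are continuous, because $D$ has no atoms and $K$ has at most countably many jumps. Choose a compact interval $I_j\subset(0,2h_j)$, with $h_j$ in its interior, on which $|V/V(h_j)-1|\le1/j$. For $h\in I_j$, the weight $w$ is bounded by a constant $C_j\ge1$.

For fixed large $j$, let $k\to\infty$ with $n=\lfloor k/\phi(h_j)\rfloor$. By (H1), $H_{n,k}\to h_j$ in probability. We can therefore choose $k_j\ge jC_j^2+1$, with the corresponding $n_j$ strictly increasing, so that $\mathbb P(H_{n_j,k_j}\in I_j)\ge1-1/j$. Taking $k=\lceil\sqrt n\rceil$ for all other $n$ gives an admissible sequence.

For $h\in I_j$ we have $w^2\le N/j$, so (7) holds. Along $(n_j)$, the limit (3) thus holds conditionally on $H$, uniformly over $H\in I_j$, and $V(H)\to v'$ in probability. If $v'=\infty$, it follows that $\mathbb P(\sqrt k\,|\widehat\theta_x-c_n(H)|\le A)\to0$ along $(n_j)$, for all $A$ and all $c_n$.

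(c) Sufficiency follows from (a). For necessity, the construction in (b) shows that every limit point of $V$ equals $v$. ∎

*Proof of the corollaries.* We have $\mathbb P(H\le\phi^{-1}(2k/n))\to1$, so Corollary 1 follows from (6).

For Corollary 2, condition on the number $N$ of indices with $D_i\le h_n$. The corresponding pairs are independent with law $\mathbb P_{h_n}$, and $N/(n\phi(h_n))\to1$ in probability. Now apply Lemmas 1 and 2. ∎

### 6.2. Proof of Theorem 2

Let $\log\phi$ be concave. For $t>-\log\phi(r_0)$, put $Q(t)=\phi^{-1}(e^{-t})$. This function is convex and decreases strictly to $0$. Define
$$q(t)=-Q'_+(t),\qquad \Delta(t)=Q(t)-Q(t+1),\qquad \epsilon_t=\frac{\Delta(t)}{Q(t)},\qquad g_t(s)=\frac{Q(t)-Q(t+s)}{\Delta(t)}.$$
The function $q$ is positive and nonincreasing. The function $g_t$ is concave and increasing, with $g_t(0)=0$ and $g_t(1)=1$. Therefore
$$\min(s,1)\le g_t(s)\le\max(s,1).\tag{10}$$
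Let $\zeta$ be a standard exponential variable. Under $\mathbb P_h$, with $h=Q(t)$,
$$D\overset{\mathcal D}=Q(t+\zeta),\qquad 1-D/h\overset{\mathcal D}=\epsilon_t\,g_t(\zeta).\tag{11}$$

**Lemma 3.** *Let $t\to\infty$ along a sequence on which $q(t+s)/q(t)\to1$ for every $s>0$. Then $V(Q(t))\to v_a$.*

*Proof.* The assumption and the monotonicity of $q$ give $g_t(s)\to s$. Since $\epsilon_tg_t(s)\le1$ for every $s$, also $\epsilon_t\to0$. By (H4),
$$\frac{K(1-\epsilon_tg_t(\zeta))}{c_K\epsilon_t^a}\to\zeta^a\quad\text{almost surely}.$$
By (5) and (10), the left side is at most a constant times $\max(\zeta,1)^a$. Dominated convergence gives $V(Q(t))\to\mathbb E\zeta^{2a}/(\mathbb E\zeta^a)^2=v_a$. ∎

*Proof of Theorem 2.* By (5), (10) and (11),
$$V(h)\le\Big(\frac{c_2}{c_1}\Big)^2\frac{\mathbb E\max(\zeta,1)^{2a}}{(\mathbb E\min(\zeta,1)^a)^2}.$$
This proves (V).

(a) The function $f(s)=c\,K(Q(t+s)/Q(t))^{1/a}$ is concave and nondecreasing, with $f(0)=0$. Choose $c>0$ so that $\mathbb Ef(\zeta)^a=\mathbb E\zeta^a$. Then $f(s_0)=s_0$ for some $s_0>0$. Since $f(s)/s$ is nonincreasing, $s\le f(s)\le s_0$ for $s\le s_0$, and $s_0\le f(s)\le s$ for $s\ge s_0$. In both cases,
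$$(f(s)^a-s^a)(f(s)^a+s^a-2s_0^a)\le0.$$
Taking expectations at $s=\zeta$ gives $\mathbb Ef(\zeta)^{2a}\le\mathbb E\zeta^{2a}$, that is, $V\le v_a$.

(b) Suppose that, for some integer $j\ge1$, we had $q(t+j)\le e^{-1/j}q(t)$ for all large $t$. Then $Q(t)=\int_t^\infty q=O(e^{-t/j^2})$. This gives $e^{-t}=\phi(Q(t))=O(e^{-Mt/j^2})$, which is false for $M>j^2$. Hence there are $t_j\to\infty$ with $q(t_j+j)>e^{-1/j}q(t_j)$. Lemma 3 applies along this sequence. ∎

### 6.3. Proof of Theorem 3

Here $\log\phi$ is concave and (H1) holds, by Comment 4, so we keep the notation of Section 6.2. The idea is to show that $\phi$ is also almost log-convex on the scale of the nearest neighbour spacings. Together with concavity, this makes it locally exponential.

**Lemma 4.** *For $Z$ as in Theorem 3, $\Delta(t+1)/\Delta(t)\to1$ as $t\to\infty$.*

*Proof.* Write $\|\cdot\|=\|\cdot\|_p$ and $F(y)=\mathbb P(\|Z\|^p\le y)$.

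*Step 1: separating $M$ directions.* Fix $M\ge2$. The covariance of $Z$ has infinite rank. So there are continuous linear functionals $\ell_1,\dots,\ell_M$ such that $\xi=(\ell_j(Z))_{j\le M}$ has identity covariance. Put
$$e_j=\mathbb E[(\xi_j-\mathbb E\xi_j)Z],\qquad Z'=Z-\sum_j\xi_je_j.$$
Then $\ell_i(e_j)=\delta_{ij}$ and $\ell_i(Z')=0$. The jointly Gaussian elements $Z'$ and $\xi$ are uncorrelated, hence independent.

If $\|Z'+\sum_j\eta_je_j\|^p\le y$, then $|\eta_j|\le\|\ell_j\|y^{1/p}$. The density of $\xi$ is continuous, with a value $d_M>0$ at the origin. Consequently, as $y\downarrow0$,
$$F(y)=(d_M+o(1))\,G(y),\qquad G(y)=\mathbb E\,\mathrm{Leb}\Big\{\eta\in\mathbb R^M:\Big\|Z'+\sum_j\eta_je_j\Big\|^p\le y\Big\}.\tag{12}$$
Both $F$ and $G$ vanish for $y\le0$.

Let $z$ be the point of least norm in $Z'+\mathrm{span}(e_1,\dots,e_M)$. By strict convexity it is unique and depends continuously on $Z'$. For a unit vector $\vartheta\in\mathbb R^M$, let $v=\sum_j\vartheta_je_j$ and
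$$f(s)=\|z+sv\|^p-\|z\|^p,\qquad s\ge0.$$
This function is $C^1$ and strictly convex, with $f(0)=f'(0)=0$. Let $\rho$ be its inverse, extended by $0$ to negative arguments. Polar coordinates centred at $z$ give
$$G(y)=\int\rho(y-\|z\|^p)^M\,d\pi,\tag{13}$$
where $\pi$ is a finite measure on the pairs $(Z',\vartheta)$ that does not depend on $y$.

*Step 2: estimates along a ray, uniform in $M$.* Let $\chi(y)=|y|^{p-1}\operatorname{sign}y$. For $1\le L\le2$, put
$$\omega(L)=\sup_{y\in\mathbb R}\frac{\chi(y+L)-\chi(y)}{\chi(y+1)-\chi(y)}.$$
The ratio is continuous in $(y,L)$, and it tends to $L$ as $|y|\to\infty$, uniformly in $L$. Hence $\omega$ is finite and $\omega(L)\to1$ as $L\downarrow1$.

Since $f'(0)=0$,
$$f'(s)=p\int[\chi(z+sv)-\chi(z)]\,v,$$
where the integral is over the measure space underlying $L^p$. The integrand is nonnegative and $\chi$ is multiplicative. Taking $y=z/(sv)$ pointwise where $v\ne0$, we obtain
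$$f'(Ls)\le\omega(L)f'(s).\tag{14}$$
Put $\kappa=2\omega(2)$, which depends only on $p$. Convexity gives $f(s)\le sf'(s)$ and $f(s)\ge(s/2)f'(s/2)$. With (14), this yields $f(s)\le sf'(s)\le\kappa f(s)$.

Let $l=\log\rho$ on $(0,\infty)$. Then $l'(\delta)=1/(sf'(s))$ with $s=\rho(\delta)$. So $l'$ is decreasing and
$$\frac1{\kappa\delta}\le l'(\delta)\le\frac1\delta.\tag{15}$$
If $\delta\le\delta'\le L\delta$, then $\rho(\delta')\le L\rho(\delta)$ by (15). By (14),
$$l'(\delta)\le L\,\omega(L)\,l'(\delta').\tag{16}$$

*Step 3: approximate log-convexity.* Fix $A>0$ and $M\ge3A$. Put $L=(M+A)/(M-A)\le2$ and $\varepsilon_M=L\omega(L)-1$. For fixed $A$, $\varepsilon_M\to0$ as $M\to\infty$.

Let $y,u>0$. Only rays with $\delta=y-\|z\|^p>0$ contribute to $G(y)$. If $u/\delta\ge A/M$, then (15) gives
$$\rho(\delta)^M\le(1+A/M)^{-M/\kappa}\rho(\delta+u)^M.$$
If $u/\delta<A/M$, then $\delta+u\le L(\delta-u)$. In that case (15) and (16) give
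$$2l(\delta)-l(\delta-u)-l(\delta+u)\le u\,[l'(\delta-u)-l'(\delta+u)]\le u\,l'(\delta+u)\,\varepsilon_M\le\frac{A\varepsilon_M}M,$$
and hence
$$\rho(\delta)^M\le e^{A\varepsilon_M/2}\big(\rho(\delta-u)^M\rho(\delta+u)^M\big)^{1/2}.$$
Integrating both cases in (13) and using the Cauchy–Schwarz inequality,
$$G(y)\le(1+A/M)^{-M/\kappa}G(y+u)+e^{A\varepsilon_M/2}\sqrt{G(y-u)G(y+u)}.\tag{17}$$

*Step 4: conclusion.* Let $\widetilde Q=Q^p$, which is convex and decreasing, and let $\widetilde\Delta(t)=\widetilde Q(t)-\widetilde Q(t+1)$. Take $y=\widetilde Q(t+1)$ and $u=\widetilde\Delta(t)$, so that $F(y+u)=eF(y)$. The number
$$\Lambda=\liminf_{t\to\infty}F(y-u)/F(y)$$
does not depend on $M$ or $A$. By (12) and (17),
$$1\le e\,(1+A/M)^{-M/\kappa}+e^{A\varepsilon_M/2}\sqrt{e\Lambda}.$$
Letting $M\to\infty$ and then $A\to\infty$ gives $\Lambda\ge1/e$.

Thus, for every $\varepsilon>0$ and large $t$, we have $F(y-u)\ge e^{-t-2-\varepsilon}$, that is, $y-u\ge\widetilde Q(t+2+\varepsilon)$. With the convexity of $\widetilde Q$, this gives
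$$\widetilde\Delta(t+1)\le\widetilde\Delta(t)\le\widetilde Q(t+1)-\widetilde Q(t+2+\varepsilon)\le(1+\varepsilon)\widetilde\Delta(t+1).$$
So $\widetilde\Delta(t+1)/\widetilde\Delta(t)\to1$.

For each fixed $j$, $\widetilde Q(t)\ge\sum_{i=0}^{j-1}\widetilde\Delta(t+i)\sim j\widetilde\Delta(t)$. Hence $\widetilde\Delta=o(\widetilde Q)$ and $Q(t+1)\sim Q(t)$. The mean value theorem now gives $\widetilde\Delta(t)\sim pQ(t)^{p-1}\Delta(t)$, and the lemma follows. ∎

*Proof of Theorem 3.* Convexity gives $\Delta(t)\le q(t)\le\Delta(t-1)$. By Lemma 4, as $t\to\infty$,
$$q(t)/\Delta(t)\to1,\qquad q(t+s)/q(t)\to1\quad\text{for every }s>0.\tag{18}$$
Lemma 3 gives $V(h)\to v_a$, and Theorem 1(c) gives (4).

It remains to treat the deterministic centring. For small $h<h'$, the definition of $b$ and the monotonicity of $K$ give
$$\begin{aligned}\frac\gamma2W_1(h')\,|b(h)-b(h')|&\le\big|\mathbb E[K(D/h')\Psi(X,b(h))]\big|\\&=\big|\mathbb E[(K(D/h')-K(D/h))\Psi(X,b(h))]\big|\\&\le(W_1(h')-W_1(h))\sup_{d(u,x)\le h'}|\Psi(u,b(h))|.\end{aligned}$$
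The supremum tends to $0$ with $h'$, by (H3) and (6). Therefore
$$|B(h)-B(h')|\le o(1)\,\log\frac{W_1(h')}{W_1(h)}\qquad(h<h'\to0).\tag{19}$$

By Fubini's theorem and the assumption on $K'$, the function $W_1$ is locally absolutely continuous. For almost every $r=Q(t)$, (11) gives
$$W_1'(r)\le\frac Cr\,\phi(r)\,\epsilon_t^{a-1}\,\mathbb Eg_t(\zeta)^{a-1},\qquad W_1(r)\ge c_1\phi(r)\,\epsilon_t^a\,\mathbb Eg_t(\zeta)^a.$$
Since $a>0$, (10) bounds the first expectation from above and the second from below. Thus $(\log W_1)'(r)\le C'/\Delta(t)$. By (18), the function $t\mapsto\log W_1(Q(t))$ is Lipschitz for large $t$.

Finally, $\phi(H)$ is the $k$-th order statistic of $n$ uniform variables, so $\log\phi(H)-\log(k/n)=O_P(k^{-1/2})$. With (19), this gives $B(H)-B(\phi^{-1}(k/n))=o_P(k^{-1/2})$. ∎

### 6.4. Proof of Proposition 1

(a) For $j\ge3$, let $r_j=j^{-2}$ and $r_j'=r_j-e^{-j^2}$. Take $\mathcal F=\mathbb R$ and $x=0$. Let $X\ge0$ have a continuous, strictly increasing distribution function $\phi$ with
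$$\phi(r_j)=e^{-j^2},\qquad \phi(r_j')=(1+1/j)\,e^{-(j+1)^2}.$$
Then $\log\phi(r)\sim-1/r$. Let $Y$ be standard normal and independent of $X$, and let $\psi(y,t)=\arctan(t-y)$. Hypotheses (H1)–(H3) hold with $\theta_x=0$.

Put $n_j=\lfloor e^{(j+1)^2}\rfloor$, and let $k=\lfloor e^{2j}\rfloor$ for $n_j\le n<n_{j+1}$. This sequence is admissible and $\log n/k\to0$.

At $n=n_j$ we have $n\phi(r_{j+1})\to1$, $n\phi(r_j')\to1$ and $n\phi(r_j)/k\to e$. So, with probability tending to $e^{-1}$, exactly one observation lies in $[0,r_{j+1}]$, none lies in $(r_{j+1},r_j']$, and $H\in(r_j',r_j]$.

On this event, (5) shows that the nearest observation has weight at least $cj^{-a}$. The others have total weight at most $Ce^{2j}(j^2e^{-j^2})^a=o(j^{-a})$. Since $\psi$ is bounded, $\widehat\theta_x$ differs by $o(1)$ from the response of the nearest observation. That response is standard normal and independent of the event, so $\widehat\theta_x$ is not consistent.

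(b) Let $r_j=4^{-j}$. The coordinates of $X$ form independent blocks. Block $j$ consists of $N_j$ independent centred normal variables with standard deviation $r_j/\sqrt{2\log N_j}$. Let $M_j$ be the largest absolute value in block $j$. Then $M_j\to r_j$ in probability as $N_j\to\infty$.

Choose the $N_j$ inductively. The function $P_j(r)=\prod_{i<j}\mathbb P(M_i\le r)$ is continuous and positive for $r>0$. First take $\eta_j\in(0,2^{-j})$ with
$$P_j((1+\eta_j)r_j)\le(1+2^{-j})P_j(r_j).$$
Then, with $r_j^\pm=(1\pm2^{-j}\eta_j)r_j$, take $N_j$ so large that $\mathbb P(r_j^-<M_j\le r_j^+)\ge1-2^{-j}$.

By the Borel–Cantelli lemma, $X\in c_0$ almost surely. The function $\phi(r)=\prod_j\mathbb P(M_j\le r)$ is positive, log-concave and $O(r^M)$ for every $M$. By Theorem 2(b), $v_a$ is a limit point of $V$.

Now let $h_j=(1+\eta_j)r_j=Q(t_j)$. By construction,
$$\phi(h_j)\le(1+2^{-j})P_j(r_j),\qquad \phi(r_j^+)\ge(1-2^{1-j})P_j(r_j),\qquad \phi(r_j^-)\le2^{-j}P_j(r_j).$$
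Hence $(h_j-D)/(\eta_jr_j)\to1$ in $\mathbb P_{h_j}$-probability. Since $\Delta(t_j)$ is the $(1-e^{-1})$-quantile of $h_j-D$, we get $\Delta(t_j)\sim\eta_jr_j$. Thus $\epsilon_{t_j}\to0$ and $g_{t_j}(\zeta)\to1$ in probability. Dominated convergence, as in Lemma 3, gives $V(h_j)\to1$. ∎
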